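# SEMICONVEX FUNCTIONS OF LOW COMPLEXITY AS VALUE FUNCTIONS OF POLYNOMIAL OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider optimal control problems with a finite horizon, a free endpoint, controls in a box, and polynomial data with rational coefficients. Let $\Phi$ be a Lipschitz semiconvex function on a cube which can be evaluated to $k$ binary places in time polynomial in $k$ and space $O(k)$. We prove that, after extra state variables are adjoined, $\Phi$ is exactly the value function of such a problem on a set with nonempty interior. It is enough that the supporting paraboloids of $\Phi$ can be generated nondeterministically, to accuracy $\varepsilon$, in space $O(\log 1/\varepsilon)$ and time $O(\varepsilon^{-\theta})$ for some $\theta<1/9$. When trajectories are bounded, the same condition with any $\theta>1$ is necessary.

*Key words and phrases.* Value function, dynamic programming, Pontryagin Maximum Principle, regular synthesis, semiconvexity, counter machines.

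---

The shortest route to the Pontryagin Maximum Principle (PMP) is to differentiate Bellman's equation along an optimal trajectory, and this requires the value function $V$ to be $C^2$. Barron and Jensen [4] avoided that requirement. They differentiated instead the payoff of the frozen optimal control, which touches $V$ from below. An older approach, going back to Boltyanskii [6], is to show that $V$ is smooth outside a small exceptional set. This is too much to expect of general data, but it is a natural hope when the data are analytic or polynomial.

There is a good deal of evidence in its favor. Brunovský [8] constructed regular syntheses for linear-quadratic problems with linear control constraints. For analytic control-affine systems with quadratic cost and no singular minimizers, $V$ is subanalytic (Trélat [20]). Smoothness on an open dense set was proved by Agrachev [1] for complete sub-Riemannian distances, and by Barilari and Boarotto [3] for a class of control-affine problems. Sussmann [19] showed that analyticity alone gives some regularity to the controls of single-input systems. In the other direction, optimal controls may switch infinitely often [11] or chaotically [21], and $V$ need not be subanalytic [16]. Piccoli and Sussmann [18] widened the notion of regular synthesis to accommodate the first of these examples. These results leave open which functions occur as value functions of polynomial problems.

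We answer this question, up to one exponent, for the free endpoint problem of [4]. Freezing the control shows that $V$ is semiconvex, and also that its supporting paraboloids can be generated with little memory. Our main result, Theorem 6, is a converse. A Lipschitz function with these two properties is a value function, provided that the generation is fast enough and that we may add state variables on which the function does not depend. The necessary and the sufficient conditions differ only in the exponent of the running time.

In particular, the gradient of $V$ can be the Cantor function, and its second derivative can be a Weierstrass function. The zero sets of its sections are exactly the effectively closed sets. Moreover, no algorithm decides whether a control satisfying the PMP is optimal.

Simulation of machines by continuous systems is an old idea. See [2] for discontinuous systems which compress infinitely many steps into finite time, and [7] for polynomial differential equations. The form of our theorem is modeled on the characterization of entropies by computability in [13]; compare also the indeterminacy theorem [5] for discounted problems. The difficulty here is that the horizon is finite, the velocities are bounded, and there are no state or endpoint constraints. The rules of a machine can therefore be imposed only by smooth penalties, and an optimizer will normally break such rules a little. We need the value exactly, and this is made possible by the identity in Lemma 3.

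**1. Preliminaries.** The state obeys

$$dx/dt=f(t,x(t),u(t)),\quad s<t\le T,\qquad x(s)=x_0\in R^n. \tag{1.1}$$

The measurable control $u:[s,T]\to U$ is chosen to maximize

$$P(u)=g(x(T))+\int_s^T h(t,x(t),u(t))\,dt, \tag{1.2}$$

and $V(s,x_0)$ denotes the supremum. We call this a *polynomial problem* if it satisfies the following condition.

(P) The functions $f,h,g$ are polynomials with rational coefficients, $T$ is rational, and $U$ is a product of compact intervals with rational endpoints.

When the trajectories under consideration are bounded, the data can be cut off outside a large ball, and we are in the setting of [4]. Then $V$ is the viscosity solution of

$$V_s+\max_{u\in U}\{f\cdot V_x+h\}=0,\qquad V(T,\cdot)=g. \tag{HJB}$$

Put $Q=[0,1]^d$, and write points of $R^n$ as $(y,y')$ with $y\in R^d$.

DEFINITION. A function $\Phi:Q\to R$ is a *section* if $\Phi(y)=V(s,y,y')$ for some polynomial problem, some rational $s<T$ and some rational vector $y'$. We require that all trajectories starting from $Q\times\{y'\}$ at time $s$ exist on $[s,T]$ and lie in one bounded set.

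We call $\Phi$ *semiconvex* if $\Phi+C|y|^2$ is convex for some $C$. Here is an effective form of this property.

DEFINITION. Let $\theta>0$. A Lipschitz function $\Phi:Q\to R$ belongs to $\mathcal C_\theta$ if there are an integer $C$ and a nondeterministic Turing machine, the *generator*, with the following properties. Put $\Psi=\Phi+C|y|^2$.

(a) On input $k\ge1$, every branch uses $O(k)$ cells and $O(2^{\theta k})$ steps. It either rejects or prints an affine function $\ell$ whose coefficients are dyadic numbers with $O(k)$ digits.

(b) Every printed function satisfies $\ell\le\Psi$ on $Q$.

(c) For each $y\in Q$, some branch prints an $\ell$ with $\ell(y)\ge\Psi(y)-2^{-k}$.

Such a $\Psi$ is a supremum of affine functions, so $\Phi$ is semiconvex.

Call $\Phi$ *easily computable* if a deterministic machine, given $k$ and $y\in Q\cap2^{-k}Z^d$, finds $\Phi(y)$ within $2^{-k}$ using $O(k)$ cells and a number of steps polynomial in $k$. See [14] for background. We use freely that arithmetic on numbers with $O(k)$ digits can be done within these bounds. So can the evaluation, by power series, of $\pi$ and of $\exp$, $\sin$ and $\cos$ on bounded sets to $O(k)$ places.

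LEMMA 1. *A Lipschitz, semiconvex, easily computable function belongs to $\mathcal C_\theta$ for every $\theta>0$.*

PROOF. Choose an integer $C$ making $\Psi$ convex, and let $\lambda\ge1$ be a Lipschitz constant for $\Psi$. Put $\varepsilon=2^{-k-k_0}$ and $\eta=2^{-k_1}\varepsilon^2$, where the constant $k_1$ is so large that $\varepsilon/\eta\ge1+2d\lambda/\varepsilon$.

The generator guesses a point $a\in\eta Z^d$ interior to $Q$. It computes, each within $\varepsilon$, the value $\Psi(a)$ and the forward and backward difference quotients $D_i^\pm$ of $\Psi$ at $a$, with step $\eta$ in the $i$th coordinate. We mark computed values by a tilde. It rejects unless $\tilde D_i^+-\tilde D_i^-\le3\varepsilon$ for all $i$. Otherwise it prints

$$\ell(y)=\tilde\Psi(a)+\tilde D^+\cdot(y-a)-(6d+1)\varepsilon .$$

Property (a) is clear. A subgradient $p$ of $\Psi$ at $a$ satisfies $D_i^-\le p_i\le D_i^+$. Hence $|p_i-\tilde D_i^+|\le6\varepsilon$, which gives (b).

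Given $y$, take a dyadic subcube of side $\varepsilon$ containing it. The gaps $D_i^+-D_i^-$ are nonnegative, and their sum along a grid line in the $i$th direction telescopes to at most $2\lambda$. So the average of $\sum_i(D_i^+-D_i^-)$ over the interior grid points of the subcube is at most $2d\lambda/(\varepsilon/\eta-1)\le\varepsilon$. One of these points is therefore not rejected, and for it $\ell(y)\ge\Psi(y)-O(\varepsilon)$. This gives (c) if $k_0$ is large. $\square$

**2. Necessary conditions by freezing the control.** The semiconvexity of $V$ is classical [9]. The same argument produces a generator, whose slopes are the costates of [4].

PROPOSITION 2. *Every section belongs to $\mathcal C_\theta$ for every $\theta>1$.*

PROOF. We may rescale time so that $[s,T]=[0,1]$. Let $w^u(y)$ be the payoff of the control $u$ from $(y,y')$. By Gronwall's inequality, the first and second derivatives of $w^u$ are bounded on $Q$, uniformly in $u$. Thus $\Phi=\sup_u w^u$ is Lipschitz, and for some integer $C$ all the functions $w^u+C|y|^2$ are convex. Each of their tangent planes lies below $\Psi=\Phi+C|y|^2$.

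Let $\delta=2^{-k-k_0}$, and divide $[0,1]$ into intervals of length $\delta$. Only finitely many monomials $u^\alpha$ occur in $f$ and $h$. By Carathéodory's theorem, any control can be replaced on each interval by a step function with a bounded number of pieces and the same integrals of these monomials. Now round its values, within $U$, to accuracy $\delta$, and its switching times to multiples of $\delta^2$. The indefinite integrals of the $u^\alpha$ have changed by $O(\delta)$ in all. Integration by parts and Gronwall's inequality show that the payoff has changed by $O(\delta)$.

The generator guesses $a\in Q\cap\delta Z^d$. It then guesses such a rounded step function $u$, one piece at a time. On each piece it takes one Euler step, rounded to accuracy $\delta^2$, for the state, the accumulated payoff, and their derivatives with respect to $y$. It then forgets the piece. In this way it obtains $w^u(a)$ and $w^u_y(a)$ within $O(\delta)$, using $O(k)$ cells and $O(2^k)$ arithmetic operations.

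It prints the computed tangent plane of $w^u+C|y|^2$ at $a$, lowered by a multiple of $\delta$ large enough to ensure (b). Given $y$, a nearby point $a$ and a nearly optimal $u$ give $\ell(y)\ge\Psi(y)-O(\delta)$. This is (c) if $k_0$ is large. $\square$

**3. Counter machines by optimal control methods.** In this section $r\in[0,1]$ is a time variable, a dot denotes $d/dr$, and

$$z=1-r.$$

We identify $R^2$ with the complex plane, so that $p\cdot\zeta=\operatorname{Re}\bar p\zeta$. The first lemma produces an oscillating weight from polynomial data, with no error.

LEMMA 3. *Let $b:[0,1]\to R$ be bounded and measurable. For a complex-valued Lipschitz function $\zeta$, put $F=z\dot\zeta+(1+i)\zeta+z^7b$ and*

$$K(\zeta,b)=-\tfrac12|\zeta(0)-i|^2+\int_0^1\Big(z^7b\operatorname{Re}\zeta-\tfrac16|F|^2\Big)dr .$$

*Then*

$$\max_\zeta K(\zeta,b)=I(b):=\int_0^1 b\,z^8\sin\Big(\log\frac1z\Big)dr. \tag{3.1}$$

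*The maximizer and its derivative are bounded in terms of $\|b\|_\infty$.*

PROOF. Define

$$p(r)=z^{-1+i}\int_r^1(1-r')^{8-i}\,b(r')\,dr' .$$

Then $|p|\le\|b\|_\infty z^8/9$ and $\dot p=(1-i)p/z-z^7b$. Also $p(0)\cdot i=\operatorname{Im}p(0)=I(b)$.

The function $W=p\cdot\zeta-|p|^2/(2z)$ tends to $0$ as $r\to1$, and

$$\dot W=\frac pz\cdot F-z^7b\operatorname{Re}\zeta-\frac{3|p|^2}{2z^2}.$$

Hence the integrand of $K$ equals $-\dot W-\frac16|F-3p/z|^2$. Integrating, and completing the square at $r=0$, we obtain

$$K(\zeta,b)=I(b)-\tfrac12|\zeta(0)-i-p(0)|^2-\tfrac16\int_0^1|F-3p/z|^2\,dr .$$

Both squares vanish for $\zeta=iz^{1+i}+p/z$, and this function has the stated bounds. $\square$

REMARK. Without the term $z^7b$ in $F$, the penalty would merely encourage $\zeta$ to follow the spiral $iz^{1+i}$. The optimizer would leave the spiral and gain an amount quadratic in $b$. The added term cancels this gain. At $r=0$ an inf-convolution is undone by a sup-convolution, as in Lasry and Lions [15].

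We now describe the machines, which are a variant of Minsky's [17]. A *counter machine* is a finite directed graph with an initial vertex $q_0$. It has no loops, and any two vertices are joined by at most one edge, counting both directions. Each edge $e$ carries an *increment* $\Delta_e\in Z^l$ and a *guard* $G_e$, which is an affine function on $R^l$ with integer coefficients. Each vertex $q$ carries a *display* $\omega_q$, which is an affine function of $y$ with nonnegative integer coefficients. Thus $\omega_q\ge0$ on $Q$.

A *run* is an infinite directed path $q_0,q_1,\dots$, with edges $e_j:q_j\to q_{j+1}$, such that

$$G_{e_j}(c_j)\ge0\quad\text{for all }j,\qquad\text{where }c_0=0,\quad c_{j+1}=c_j+\Delta_{e_j}.$$

We assume that every finite path from $q_0$ which satisfies the guards extends to a run.

Fix a positive integer $\kappa$, and introduce the machine time

$$\tau=\kappa(1/z-1)\in[0,\infty),\qquad\text{so that}\qquad \frac1{1+\tau}\le z\le\frac\kappa{1+\tau}.$$

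The weight in (3.1) is nonnegative precisely on the *windows*

$$J_\nu=\{\tau:\ e^{2\nu\pi}\le1+\tau/\kappa\le e^{(2\nu+1)\pi}\},\qquad\nu=0,1,\dots .$$

Its integral with respect to $r$ over the $\nu$th window is $\gamma\beta^\nu$, where

$$\beta=e^{-18\pi},\qquad\gamma=(1+e^{-9\pi})/82 .$$

Call the machine *punctual* (for this $\kappa$) if, in every run and for every $\nu$, the display $\omega_{q_j}$ is the same for all $j$ within distance $1$ of $J_\nu$. This common display is the $\nu$th *digit* $\omega^\nu$ of the run. The *yield* of a punctual machine is

$$Y(y)=\sup_{\text{runs}}\ \gamma\sum_{\nu\ge0}\beta^\nu\omega^\nu(y),\qquad y\in Q. \tag{3.2}$$

To simulate the machine, give each vertex $q$ its own coordinate, with unit vector $E_q$. Let $X=(\xi,c)$, where $\xi$ lies in the span of the $E_q$ and $c\in R^l$. Put

$$X^0=(E_{q_0},0),\qquad A_e=(E_{q'}-E_q,\Delta_e)\quad\text{for }e:q\to q'.$$

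Consider a locally Lipschitz path $X(\tau)$, a measurable choice of edge $e(\tau):q\to q'$, and measurable functions $\sigma(\tau)\in[0,1]$ and $\mu(\tau)\ge0$. We measure their failure to follow the rules by

$$D=\Big|\frac{dX}{d\tau}-A_e\Big|^2+\big|\xi-(1-\sigma)E_q-\sigma E_{q'}\big|^2+\Big(G_e(c-\sigma\Delta_e)-\frac\mu z\Big)^2$$

and

$$\mathcal D=|X(0)-X^0|^2+\int_0^\infty z^6D\,d\tau .$$

Every run gives a choice with $\mathcal D=0$. Indeed, on $[j,j+1]$ we take

$$e=e_j,\quad\sigma=\tau-j,\quad X=(E_{q_j},c_j)+\sigma A_{e_j},\quad\mu=zG_{e_j}(c_j). \tag{3.3}$$

Conversely, if $\mathcal D$ is small then the path follows a run for a long time.

LEMMA 4. *There is a constant $\eta_0>0$, computable from the machine, with the following property. Suppose that $H\ge2$ and $\mathcal D\le\eta_0^3H^{-9}$. Then there is a run such that, for almost every $\tau\in[0,H-1]$ with $D(\tau)<1/25$, the edge $e(\tau)$ has an endpoint $q_j$ with $|j-\tau|\le1$.*

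PROOF. We work on $[0,H-1]$ and put $\eta=\eta_0/H$. The constants in $O(\cdot)$ are explicit in terms of the graph, the increments and the guards. We take $\eta_0\le1/100$ small in comparison with them.

Since $z\ge1/H$, we have $\int_0^{H-1}D\,d\tau\le\eta^3$. Call $\tau$ *good* if $D(\tau)\le\eta^2$. The other times have total measure at most $\eta$, so every time is within $2\eta$ of a good one. Let

$$\bar X(\tau)=(\bar\xi(\tau),\bar c(\tau))=X^0+\int_0^\tau A_{e(\tau')}\,d\tau' .$$

The Cauchy–Schwarz inequality gives $|X-\bar X|\le(1+\sqrt H)\eta^{3/2}\le\eta$. Each coordinate of $\bar\xi$ is $1$-Lipschitz. It follows that $\bar\xi$ is always within $4\eta$, in the maximum norm, of the union $\Gamma$ of the segments $[E_q,E_{q'}]$ corresponding to edges.

Set $\tau_0=0$. Given $\tau_j$ and $q_j$, let $\tau_{j+1}$ be the first later time at which a coordinate $\bar\xi_q$ with $q\ne q_j$ reaches $2/3$. Call that vertex $q_{j+1}$. If there is no such time, the $j$th interval ends at $H-1$ and we stop.

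Throughout the $j$th interval we have $\bar\xi_{q_j}>1/4$. For if this coordinate equaled $1/4$, closeness to $\Gamma$ would make another coordinate at least $3/4-8\eta>2/3$. Consequently, on the $j$th interval,

$$D(\tau)\ge(1/4-\eta)^2>1/25\quad\text{unless }q_j\text{ is an endpoint of }e(\tau). \tag{3.4}$$

In particular, only edges at $q_j$ are used at good times.

Let $e$ join $q_j$ to a neighbor $q$, and let $T_e(\tau)$ be the measure of the good times in $[\tau_j,\tau]$ at which $e$ is used. No other edge at $q_j$ touches $q$. Hence, on the $j$th interval,

$$\bar\xi_q(\tau)-\bar\xi_q(\tau_j)=\pm T_e(\tau)+O(\eta), \tag{3.5}$$

with the plus sign if $e$ leaves $q_j$ and the minus sign if it enters $q_j$.

Suppose that $\tau_{j+1}$ exists. Closeness to $\Gamma$ shows that $q_j$ and $q_{j+1}$ are joined by an edge $e_j$, and that

$$\bar\xi(\tau_{j+1})=\tfrac13E_{q_j}+\tfrac23E_{q_{j+1}}+O(\eta).$$

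The coordinate of $q_{j+1}$ has increased by at least $1/3-O(\eta)$ since time $\tau_j$. By (3.5), $e_j$ leaves $q_j$. In particular $e_j\ne e_{j-1}$. Applying (3.5) to all neighbors at $\tau=\tau_{j+1}$, we find

$$T_{e_j}=\tfrac23+O(\eta),\qquad T_{e_{j-1}}=\tfrac13+O(\eta),\qquad T_e=O(\eta)\ \text{ for all other }e,$$

where the middle relation is omitted if $j=0$. Summing over the intervals gives

$$\tau_{j+1}=j+\tfrac23+O((j+1)\eta),\qquad\bar c(\tau_{j+1})=c_j+\tfrac23\Delta_{e_j}+O((j+1)\eta), \tag{3.6}$$

where $c_j=\Delta_{e_0}+\dots+\Delta_{e_{j-1}}$. Each completed interval has length at least $1/2$. So $j+1\le2H$, and the errors in (3.6) are $O(\eta_0)$.

Next we check the guard. At a good time within $2\eta$ of $\tau_{j+1}$, the position of $\xi$ forces $e=e_j$ and $\sigma=2/3+O(\eta)$. Since $\mu\ge0$, the last term of $D$ and (3.6) give

$$G_{e_j}(c_j)\ge-O(\eta_0)>-1 .$$

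This number is an integer, so it is nonnegative. Thus our finite path satisfies the guards and extends to a run.

On the last, uncompleted interval, (3.5) bounds the good time spent on entering edges by $1/3+O(\eta)$. It bounds the good time spent on leaving edges by $2/3+O(\eta)$. If $j=0$, the first bound improves to $O(\eta)$. Together with (3.6), this shows that for every $j$ the $j$th interval lies in $[j-1,j+1]$. The lemma now follows from (3.4). $\square$

PROPOSITION 5. *Let $Y$ be the yield of a punctual counter machine. There is a polynomial problem with $T=3$ and state $(y,y')\in R^d\times R^N$ such that*

$$V(s,y,y')=Y(y)\qquad\text{on }[0,1]\times Q\times[-1,1]^N .$$

*Its dynamics are*

$$dy/dt=0,\qquad dy'/dt=3(t-2)^2(u_1,\dots,u_N), \tag{3.7}$$

*where $u_1,\dots,u_N$ are some of the components of the control. The function $h$ has degree at most two in the state, and $g$ is constant.*

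PROOF. For an edge $e$, let $\omega_e$ be the coefficientwise minimum of the displays at its two ends. Fix $y\in Q$, introduce a control $v\in[0,1]$, and put

$$b=v\,\omega_e(y).$$

Then $0\le b\le\bar b$ for a constant $\bar b$ independent of $y$.

We first claim that there is an integer $\Lambda$, independent of $y$, such that for all $X,e,\sigma,\mu,v$,

$$I(b)\le Y(y)+\Lambda\mathcal D. \tag{3.8}$$

Let $H$ be as in Lemma 4, and take the run which that lemma provides. We divide the times into four classes.

- The times outside the windows contribute at most $0$ to $I(b)$.
- At times $\tau\le H-1$ in $J_\nu$ with $D<1/25$, punctuality gives $b\le\omega^\nu(y)$. These times contribute at most $Y(y)$ in all.
- The times with $D\ge1/25$ contribute at most $25\bar b\int_0^1z^8D\,dr\le25\bar b\,\mathcal D$, because $d\tau=\kappa z^{-2}dr$.
- For $\tau>H-1$ we have $z\le\kappa/H$. These times contribute at most $\bar b\kappa^9H^{-9}$.

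If $0<\mathcal D\le\eta_0^32^{-9}$, choose $H$ so that $\mathcal D=\eta_0^3H^{-9}$, and (3.8) follows for large $\Lambda$. If $\mathcal D=0$, let $H\to\infty$. If $\mathcal D>\eta_0^32^{-9}$, use $I(b)\le\bar b$ and $Y\ge0$. This proves the claim.

By (3.8) and Lemma 3,

$$K(\zeta,b)-\Lambda\mathcal D\le Y(y) \tag{3.9}$$

for all choices, whatever the initial values $X(0)$ and $\zeta(0)$. On the other hand, given a run, use (3.3), let $v$ be $1$ on the windows and $0$ elsewhere, and let $\zeta$ be the maximizer of Lemma 3. The left side of (3.9) then equals $\gamma\sum\beta^\nu\omega^\nu(y)$. Hence its supremum over these *faithful* choices is $Y(y)$.

It remains to write this as a polynomial problem. Put $x=z^2X$. Then

$$X=x/z^2,\qquad dX/d\tau=(\dot x+2x/z)/\kappa,\qquad\mathcal D=|x(0)-X^0|^2+\kappa\int_0^1z^4D\,dr .$$

For each fixed $e$, the function $z^4D$ is a polynomial in $r,x,\dot x,\sigma,\mu$. Let

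$$y'=(x,\zeta)\in R^N,\qquad\Pi(y')=\Lambda|x-X^0|^2+\tfrac12|\zeta-i|^2 .$$

The two initial penalties in (3.9) add up to

$$-\Pi(y'(0))=\int_0^1\frac d{dr}\big(z\,\Pi(y')\big)\,dr .$$

Thus, for Lipschitz $y'$, the left side of (3.9) has the form

$$\int_0^1L_{e}(r,y,y',\dot y',\sigma,\mu,v)\,dr .$$

Here each $L_e$ is a polynomial with rational coefficients, of degree at most two in $(y,y')$.

For faithful choices, $|X|$ and $G_{e_j}(c_j)$ are $O(1/z)$. Hence $y'$, $\dot y'$ and $\mu$ are bounded, uniformly in the run and in $y\in Q$. Choose an integer $R$ exceeding these bounds by at least $1$. We impose $\dot y'\in[-R,R]^N$ and $\mu\in[0,R]$.

To remove the discrete control $e$, take a polynomial map $\alpha\mapsto(\lambda_e(\alpha))$ of a unit cube onto the simplex of probability vectors, for example

$$\alpha_1,\quad(1-\alpha_1)\alpha_2,\quad\dots,\quad\textstyle\prod_j(1-\alpha_j).$$

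Put $L=\sum_e\lambda_e(\alpha)L_e$. At each time we may replace $\alpha$ by a value which selects the first edge maximizing $L_e$. This choice is measurable, leaves the trajectory unchanged, and does not lower the payoff. So the supremum is unchanged.

Finally, we make the initial value of $y'$ free. Put $r=(t-2)^3$ for $0\le t\le3$, and use the dynamics (3.7), with $(u_1,\dots,u_N)\in[-R,R]^N$ in place of $\dot y'$. Choose an integer $M$ such that $L+M\ge0$ for all controls, along all trajectories from $[0,1]\times Q\times[-1,1]^N$. With one more control $\rho\in[0,1]$, set

$$h=3\rho\,\big(2(t-2)-\rho\big)(L+M),\qquad g=-M .$$

The maximum of $h$ over $\rho$ is $0$ for $t\le2$ and $3(t-2)^2(L+M)$ for $t\ge2$. With this choice of $\rho$, the payoff is $\int_0^1L\,dr$. Hence $V\le Y$ by (3.9).

Between time $s\le1$ and time $2$, each coordinate of $y'$ can be moved by any amount up to $R$. So the initial point of every faithful choice can be reached from $[-1,1]^N$, and $V\ge Y$. $\square$

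**4. Prescribing the value function.** Let $\Phi\in\mathcal C_\theta$ with $\theta<1/9$, and let $\Psi=\Phi+C|y|^2$ as in §1. We construct a punctual machine whose digits spell out a supporting plane of $\Psi$.

Since $\Psi$ is convex and Lipschitz, it has at every point of $Q$ a supporting plane with uniformly bounded coefficients. Add a suitable affine function with integer coefficients to $\Psi$ and to the outputs of the generator. We may then assume that all $d+1$ coefficients of these planes lie in an interval $[1,M_0]$. In particular, $\Psi\ge0$.

The displays will be the affine functions whose coefficients are integers between $0$ and $\max\{M_0/(\gamma\beta),\,2/\beta\}$. Put $\omega^0=0$ and

$$S_\nu=\gamma\sum_{j\le\nu}\beta^j\omega^j .$$

We first describe a nondeterministic Turing machine which produces $\omega^1,\omega^2,\dots$ in stages and keeps a list of them. At stage $\nu$ it chooses $k=\nu\log_2(1/\beta)+O(1)$ with $2^{-k}\le\gamma\beta^\nu/4$. It then does the following.

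1. It guesses a candidate for $\omega^\nu$. At each corner $y$ of $Q$ it computes a dyadic number $\tilde S(y)$ with $S_\nu(y)\le\tilde S(y)\le S_\nu(y)+2^{-k}$.
2. It runs the generator $d+2$ times on input $k$. It guesses a convex combination $\bar\ell$ of the outputs, with dyadic weights having $O(k)$ digits.
3. It keeps the candidate if no run of the generator rejected and $\tilde S\le\bar\ell$ at every corner. Otherwise it sets $\omega^\nu=0$.

If the candidate is kept, then $S_\nu\le\bar\ell\le\Psi$ on $Q$. If not, then $S_\nu=S_{\nu-1}$. Hence on every branch

$$S_\nu\le\Psi\quad\text{on }Q\text{ for all }\nu. \tag{4.1}$$

Conversely, a candidate with $S_\nu+\gamma\beta^\nu\le\Psi$ on $Q$ is kept on some branch. Indeed, the generator has finitely many possible outputs $\ell$, and by (c),

$$\max_\ell(\ell-S_\nu)\ge3\cdot2^{-k}\quad\text{on }Q.$$

By the minimax theorem, a single convex combination $\bar\ell$ of the outputs satisfies $\bar\ell-S_\nu\ge3\cdot2^{-k}$ on $Q$. By Carathéodory's theorem, $d+2$ outputs suffice. Their coefficients are at most $2^{O(k)}$ in size, so the weights can be rounded to $O(k)$ digits at a loss of at most $2^{-k}$. The test in step 3 is then passed.

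Now let $\ell_*$ be one of the supporting planes chosen above. Choose the digits successively so that every coefficient of $\ell_*-S_\nu$ lies in $[\gamma\beta^\nu,2\gamma\beta^\nu)$ for $\nu\ge1$. Our range of displays allows this. Since the coordinates of points of $Q$ are nonnegative,

$$S_\nu+\gamma\beta^\nu\le\ell_*\le\Psi\quad\text{on }Q.$$

So there is a branch on which all these digits are kept, and on it $S_\nu\to\ell_*$. Together with (4.1), this gives

$$\max_{\text{branches}}\ \gamma\sum_\nu\beta^\nu\omega^\nu(y)=\Psi(y),\qquad y\in Q. \tag{4.2}$$

We must now transfer this procedure to a counter machine and make it punctual. Let stage $\nu$ also compute an integer $n_\nu$ within distance $1$ of $e^{(2\nu-1/2)\pi}-1$, and put $n_0=0$. On every branch, the stage uses $O(\nu)$ cells, including the list of digits, and $O(e^{18\pi\theta\nu})$ steps. Notice that $18\pi\theta<2\pi$.

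We use the familiar exchange of counters for time [10]. Regard each tape as two stacks, and code the symbols as nonzero digits in some base $B$. Deal the symbols of each stack in rotation among $m$ counters, and keep the height of the stack modulo $m$ in the finite control. Each counter then holds a number with $O(\nu)/m+1$ digits.

A push or a pop amounts to multiplying or dividing one counter by $B$, with a remainder. With one auxiliary counter, this takes a number of steps proportional to the size of the number. Tests for zero are made with the complementary guards $-c_i\ge0$ and $c_i-1\ge0$. If $m$ is large enough, one Turing step therefore costs $O(e^{(2\pi-18\pi\theta)\nu})$ counter steps.

At the end of the stage, the machine loads $n_\nu$ into a counter by repeated doubling, which takes $O(e^{2\pi\nu})$ further steps. It then waits, as described below. To meet our conditions on the graph, subdivide every edge into three. Add a clock counter which every edge increases by $1$. Altogether, stage $\nu$ takes at most $C_1e^{2\pi\nu}$ steps before the wait, on every branch.

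During stage $\nu$ the machine displays $\omega^{\nu-1}$. The new digit $\omega^\nu$ is held in the finite control. When the computation is finished, the machine goes around a cycle until

$$\text{clock}-\kappa n_\nu\ge0 .$$

It then displays $\omega^\nu$ and begins the next stage. This test also uses two complementary guards. So the machine leaves the cycle at the first opportunity, and it is never blocked.

The integer $\kappa$ occurs only as a coefficient in these guards, so $C_1$ does not depend on it. Also $n_\nu-n_{\nu-1}\ge e^{2\pi\nu}/10$. For large $\kappa$, induction on $\nu$ shows that the computation of stage $\nu$ ends before step $\kappa n_\nu$. The display therefore changes within a bounded number of steps after $\kappa n_\nu$. This time lies between $J_{\nu-1}$ and $J_\nu$, at distance more than $\kappa$ from both. Thus the machine is punctual, and by (4.2) its yield is $\Psi$.

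Apply Proposition 5, and subtract from $g$ the quadratic polynomial $\Psi-\Phi$. The maximum in (4.2) is attained, so the faithful choice for a maximizing run gives an optimal control. Together with Lemma 1 and Proposition 2, this establishes our main result.

**THEOREM 6.** (i) *Let $\Phi\in\mathcal C_\theta$ for some $\theta<1/9$. Then there are an integer $N$ and a polynomial problem on $[0,3]\times R^{d+N}$ such that*

$$V(s,y,y')=\Phi(y)\qquad\text{for all }(s,y,y')\in[0,1]\times Q\times[-1,1]^N .$$

*The dynamics are (3.7), and $h$ and $g$ have degree at most two in the state. An optimal control exists from each point of this set.*

(ii) *In particular, this holds for every Lipschitz, semiconvex, easily computable $\Phi$.*

(iii) *Conversely, every section belongs to $\mathcal C_\theta$ for every $\theta>1$.* $\square$

REMARK. We have not closed the gap between the exponents $1/9$ and $1$. The dimension $N$ depends on the generator and is large. The problems are specially constructed, and the theorem says nothing about generic data.

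**5. Consequences for dynamic programming.** Examples of value functions can now be obtained by writing down semiconvex functions. Take $d=1$, and let $\Omega$ be the interior of $[0,1]\times Q\times[-1,1]^N$.

COROLLARY 7. *Each of the following occurs on $\Omega$ for some polynomial problem.*

(a) *$V$ is $C^1$, and $V_y$ is the Cantor function of $y$. In particular, the gradient of $V$ is not a special function of bounded variation.*

(b) *$V$ is $C^2$, and $V_{yy}$ is differentiable at no point.*

(c) *$V$ is $C^\infty$ and is analytic at no point.*

(d) *$V$ fails to be differentiable whenever $y$ is a dyadic rational.*

PROOF. For (a), let $\Phi$ be the indefinite integral of the Cantor function. It is convex, and it can be evaluated to $k$ places by $O(k)$ applications of its self-similarity relations.

For (b), (c) and (d), take respectively

$$\sum_{j\ge0}8^{-j}\cos(2^j\pi y),\qquad\sum_{j\ge0}2^{-j^2}\cos(2^j\pi y),\qquad\sum_{j\ge0}5^{-j}|\sin(2^j\pi y)| .$$

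In each case $O(k)$ terms give $k$ places, so the sum is easily computable.

The first sum is $C^2$, and its second derivative is nowhere differentiable by Hardy's theorem [12]. The second is $C^\infty$, and it is nowhere analytic by Hadamard's gap theorem. The third is Lipschitz. It is semiconvex because $|\sin\lambda y|+\lambda^2y^2/2$ is convex and $\sum(4/5)^j<\infty$. At each dyadic rational the derivative of some term jumps upward, and the remaining terms have a semiconvex sum, which cannot cancel this jump.

Theorem 6(ii) applies in all four cases. $\square$

Thus an argument which needs $V$ to be $C^2$, or even $C^1$, outside a closed nowhere dense set cannot cover all polynomial problems. The proof of the PMP in [4] applies to every one of these examples.

For zero sets, the gap between the exponents disappears. Call $Z\subset Q$ *effectively closed* if some Turing machine lists open balls whose union meets $Q$ in exactly $Q\setminus Z$. We take the balls to have rational centers in $Q$ and rational radii at most $1$.

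COROLLARY 8. *A subset of $Q$ is the zero set of a section if and only if it is effectively closed.*

PROOF. A section is Lipschitz, and it can be evaluated to any accuracy by trying all branches of its generator. We can therefore list the rational balls on which the value at the center, together with a Lipschitz bound, excludes a zero. These balls cover the set where the section does not vanish.

Conversely, suppose that a machine lists the balls for $Z$. If it finishes printing a ball with center $a_j$ and radius $r_j$ at its $j$th step, put

$$\phi_j(y)=\max\{0,\ r_j^2-|y-a_j|^2\}.$$

Otherwise put $\phi_j=0$. The function $\Phi=\sum_{j\ge1}2^{-j}\phi_j$ is Lipschitz and semiconvex, and it vanishes exactly on $Z$. It is evaluated to $k$ places by running the machine for $k+1$ steps, so it is easily computable. By Theorem 6(ii), it is a section. $\square$

Finally, the PMP cannot be completed to an effective test for optimality.

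COROLLARY 9. *Consider polynomial problems whose trajectories from the initial point $(0,0)$ are bounded, and for which the control $u\equiv0$ satisfies the PMP from that point. No algorithm decides, given such a problem, whether $u\equiv0$ is optimal.*

PROOF. It is undecidable whether a deterministic counter program, started with empty counters, halts [17]. Turn such a program into a counter machine which displays $0$ until the program halts. It then enters a cycle which displays the constant $1$ forever.

Carry out the construction of Proposition 5 with $\kappa=1$. This does not require punctuality, and the constants $\eta_0,\Lambda,R,M$ are computable from the machine. If the program does not halt, the machine is punctual with yield $0$, so $V(0,0)=0$. If it halts, the faithful choice has $\mathcal D=0$ and $I(b)>0$, so $V(0,0)>0$.

Now adjoin a control $u_0\in[0,1]$ and two states, starting at $0$, with

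$$dx_1/dt=h,\qquad dx_2/dt=u_0 .$$

Take the running payoff to be $0$ and the terminal payoff to be $x_2^2(x_1+g)$. The zero control has payoff $0$. Its costate vanishes identically, so it satisfies the PMP. It is optimal exactly when $V(0,0)\le0$ in the original problem, that is, exactly when the program does not halt. $\square$
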